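# Strongly Optimal Pattern Recognition Procedures with Weakly Consistent Density Estimates

Claude

*Autonomous unpublished manuscript*

Abstract— **A weakly consistent density estimate, linear or not, gives a procedure whose risk tends to the Bayes risk almost surely, provided that the estimate is local in a mild sense. Both scales in the locality condition are sharp. For weakly consistent symmetric estimates, local or not, almost sure convergence holds outside a thin set of sample sizes, for which a sharp bound is given.**

## I. Introduction

Greblicki [1] proved that a density estimate which is consistent at almost every point yields a Bayes risk consistent procedure. This removed a normalization required by Glick [2]; see also Devroye and Wagner [3]. In his theorem a weak hypothesis gives a weak conclusion, and the strong conclusion needs strong pointwise consistency.

Weak and strong consistency were later found to go together for particular methods. This was shown for kernel density estimates by Devroye [4], for kernel regression by Devroye and Krzyżak [5], and for nearest neighbor regression by Devroye, Györfi, Krzyżak, and Lugosi [6]; see also [7], [8]. These results use the form of the estimate. Weak consistency alone is not enough, as the nearest neighbor rule with randomly broken ties shows [9]. Zakai and Ritov [10] related weak consistency of general methods to a notion of locality different from ours.

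Here the strong conclusion of [1] is derived from its weak hypothesis for every *local* estimate. For Lebesgue densities on $R^k$ and $m$ observations, locality holds if the estimate at $x$ hardly changes when any $\sqrt{m\ln m}$ observations farther than $(\ln m)^{-1/k}$ from $x$ are replaced by other such points. The dependence on nearby observations is arbitrary, and consistency is needed only at the class densities at hand. We show that neither scale can be relaxed. We then drop locality and find how much of the strong conclusion remains true for symmetric estimates.

## II. Learning Procedures

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be independent and identically distributed in $\{1,\dots,M\}\times R^k$. Class $i$ has probability $p_i>0$ and density $f_i$ with respect to a $\sigma$-finite measure $\mu$. The risk of a decision function is $R(\psi)=P\{\psi(X)\ne\theta\}$, and its minimum is $R_0$. As in [1], $A_x$ is the set of classes maximizing $p_if_i(x)$.

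An *estimate* is any sequence of real Borel functions $\hat f_m(x)=\hat f_m(x;y_1,\dots,y_m)$, with $\hat f_0=0$. It is *symmetric* if the order of the $y$'s is immaterial. Suppose that $N_i=N_i(n)$ of the first $n$ pairs belong to class $i$, and let $f_{in}$ be $\hat f_{N_i}$ computed from these observations. The procedure $\psi_n$ assigns $x$ to the smallest $i$ maximizing $(N_i/n)f_{in}(x)$. Note that the successive observations of the $M$ classes form independent i.i.d. sequences, independent of the labels.

Fix a probability measure $\nu$ with the same null sets as $\mu$. For a sample $Y=(Y_1,\dots,Y_m)$ from a density $f$, put

$$\Delta_m(\varepsilon)=\nu\{x:|\hat f_m(x)-f(x)|>\varepsilon\}.$$

The estimate is *weakly consistent at $f$* if $E\Delta_m(\varepsilon)\to0$ for every $\varepsilon>0$. By bounded convergence, this is implied by weak consistency at almost every point, which is the weak hypothesis of [1].

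Let $B_m\subset R^k\times R^k$ be a Borel set. We regard its section $B_m(x)$, which may be empty, as a neighborhood of $x$. Let $\omega_m(x)$ be the supremum of the absolute change in $\hat f_m(x)$ when at most $\ell_m$ observations outside $B_m(x)$ are replaced by other points outside $B_m(x)$. This supremum is a universally measurable function of $(x,Y)$.

*Definition:* Let $\delta_m>0$ and $\ell_m\ge0$. The estimate is *$(\delta_m,\ell_m)$-local at $f$* if the sets $B_m$ can be chosen so that

$$\sup_y\nu\{x:y\in B_m(x)\}\le\delta_m \tag{1}$$

for all large $m$, and $\int P\{\omega_m(x)>\varepsilon\}\,d\nu(x)\to0$ for every $\varepsilon>0$.

We shall use the conditions

$$\sum_m e^{-c/\delta_m}<\infty\quad\text{for some }c>0, \tag{2}$$

$$\ell_m\ge a\sqrt{m\ln m}\quad\text{for some }a>1/\sqrt2\text{ and all large }m. \tag{3}$$

Condition (2) holds if $\delta_m=O(1/\ln m)$.

The following lemma is essentially the argument of [1].

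*Lemma 1:* For every $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon$, $\nu$, and the $p_i$ and $f_i$, such that $R(\psi_n)\le R_0+\varepsilon$ whenever

$$|N_i/n-p_i|\le\eta,\qquad \nu\{|f_{in}-f_i|>\eta\}\le\eta,\qquad i=1,\dots,M.$$

*Proof:* Let $P_X$ be the law of $X$. By [1, eq. (8)], $R(\psi_n)-R_0\le P_X\{x:\psi_n(x)\notin A_x\}$. Put

$$w(x)=\max_i p_if_i(x)-\max_{i\notin A_x}p_if_i(x)>0,$$

with $w(x)=\infty$ if every class is optimal. Outside a set of $\nu$-measure at most $M\eta$, we have $|(N_i/n)f_{in}-p_if_i|\le\eta(1+f_i)$ for all $i$. There the decision is optimal unless $w\le2\eta(1+\max_if_i)$. Since $P_X\ll\nu$ and $w>0$, both exceptional sets have $P_X$-measure at most $\varepsilon/2$ for small $\eta$. ■

In particular, weak consistency at $f_1,\dots,f_M$ gives $R(\psi_n)\to R_0$ in probability.

## III. Complete Convergence of Local Estimates

Put $\beta_m=\exp\{-(\ell_m\sqrt{2/m}-1)_+^2\}$.

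*Theorem 1:* Let the estimate be weakly consistent and $(\delta_m,\ell_m)$-local at $f$, with $\delta_m\to0$. For every $\varepsilon>0$ and every $c>0$,

$$P\{\Delta_m(\varepsilon)>\varepsilon\}\le e^{-c/\delta_m}+3\beta_m/\varepsilon \tag{4}$$

for all large $m$. Under (2) and (3), these probabilities are summable.

*Corollary 1:* If (2), (3), and the assumptions of Theorem 1 hold, and each $\hat f_m$ is a density, then $\int|\hat f_m-f|\,d\mu\to0$ almost surely.

The proof treats near and remote observations separately. For the remote ones we use Marton's form of the blowing-up lemma [11]. If two Borel sets $F,G$ in a product of at most $m$ Polish probability spaces are at Hamming distance at least $\ell$, then

$$\ell\le\sqrt{m/2}\left(\sqrt{\ln(1/P(F))}+\sqrt{\ln(1/P(G))}\right). \tag{5}$$

For the near ones we adapt the entropy argument of Gavinsky, Lovett, Saks, and Srinivasan [12], which rests on Shearer's inequality; see also Finner [13]. In their setting each event depends on a fixed set of coordinates. In ours that set is random.

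Let $B$ satisfy (1) with bound $\delta$, let $Y$ have law $Q^m$, and put $T=\{x:Q(B(x))\le1/2\}$. Define $\pi_xy=y$ for $y\in B(x)$ and $\pi_xy=*$ otherwise, where $*$ is an extra symbol. On samples, $\pi_x$ acts coordinatewise.

*Lemma 2:* Let $H_x$, $x\in T$, be a jointly measurable family of events, with $H_x$ determined by $\pi_xY$. Put $U=\nu\{x\in T:H_x\text{ occurs}\}$. For all $\lambda,t>0$,

$$P\{U\ge t\}\le\exp\left(-\frac{\lambda t-e^\lambda EU}{5\delta}\right).$$

*Proof:* Write $D$ for relative entropy, and let $\phi(u)=u\ln u-u+1\ge0$.

First consider one observation. Let $Q'$ be a probability measure with density $g$ relative to $Q$. For $x\in T$, put $b=Q(B(x))$ and $b'=Q'(B(x))$. Then

$$D(\pi_xQ'\|\pi_xQ)=\int_{B(x)}\phi(g)\,dQ+(1-b)\,\phi\!\left(\frac{1-b'}{1-b}\right).$$

Since $\phi(u)\le(u-1)^2$, the last term is at most $2(b'-b)^2$. It vanishes if $b=0$. If $b>0$, then

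$$\int_{B(x)}\phi(g)\,dQ\ge b\,\phi(b'/b)\ge(b'-b)^2/2.$$

The first step is Jensen's inequality. The second holds because $b\phi(b'/b)$ and its derivative in $b'$ vanish at $b'=b$, while its second derivative is $1/b'\ge1$. Hence $D(\pi_xQ'\|\pi_xQ)\le5\int_{B(x)}\phi(g)\,dQ$. By (1) and Fubini's theorem,

$$\int_TD(\pi_xQ'\|\pi_xQ)\,d\nu(x)\le5\delta\,D(Q'\|Q). \tag{6}$$

We may assume $P\{U\ge t\}>0$. Let $P'$ be the law of $Y$ given $U\ge t$, with expectation $E'$. Let $Q_i'$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ under $P'$. The conditional law of $\pi_xY_i$ given $\pi_xY_1,\dots,\pi_xY_{i-1}$ is a mixture of the laws $\pi_xQ_i'$. The chain rule and convexity therefore give

$$D(\pi_xP'\|\pi_xQ^m)\le\sum_iE'D(\pi_xQ_i'\|\pi_xQ).$$

By (6) and the chain rule, the integral over $T$ of the right side is at most

$$5\delta\,D(P'\|Q^m)=5\delta\ln(1/P\{U\ge t\}).$$

By the variational formula for $D$, the left side is at least

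$$\lambda P'(H_x)-\ln E\exp(\lambda1_{H_x})\ge\lambda P'(H_x)-e^\lambda P(H_x).$$

The integral of the last expression is $\lambda E'U-e^\lambda EU\ge\lambda t-e^\lambda EU$. ■

*Proof of Theorem 1:* Let $dQ=f\,d\mu$, and define $T$ and $\pi_x$ from $B_m$. By (1) and Markov's inequality, $\nu(T^c)\le2\delta_m$.

Let $F$ be the set of pairs $(x,Y)$ with $|\hat f_m(x)-f(x)|>\varepsilon$. Let $G$ be a Borel subset of

$$\{(x,Y):|\hat f_m(x)-f(x)|+\omega_m(x)\le\varepsilon\}$$

of the same $\nu\times Q^m$-measure. Consistency and locality give $(\nu\times Q^m)(G^c)\to0$. Denote the sections at $x$ by $F_x$ and $G_x$.

Take $x\in T$. Given $\pi_xY$, the starred observations are independent with law $Q(\cdot\mid B_m(x)^c)$. We use this jointly measurable version of the conditional law, and define

$$H_x=\{P(G_x\mid\pi_xY)<1/2\}.$$

Let $U$ be as in Lemma 2, and let $U'=\nu\{x\in T:F_x\setminus H_x\text{ occurs}\}$. Then

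$$\Delta_m(\varepsilon)\le2\delta_m+U+U'. \tag{7}$$

*A. Near observations:* Markov's inequality gives $EU\le2(\nu\times Q^m)(G^c)\to0$. Apply Lemma 2 with $t=\varepsilon/3$ and $\lambda t=5c+1$. For large $m$ we have $e^\lambda EU\le1$, and so

$$P\{U\ge\varepsilon/3\}\le e^{-c/\delta_m}.$$

*B. Remote observations:* Fix $x\in T$ and a value of $\pi_xY$ for which $H_x$ fails. In the product space of the starred observations, $G_x$ has probability at least $1/2$. By the definition of $\omega_m$, its Hamming distance from $F_x$ exceeds $\ell_m$. Thus (5) gives $P(F_x\mid\pi_xY)\le\beta_m$. (If no observation is starred, this probability is zero, since $F$ and $G$ are disjoint.) Therefore $EU'\le\beta_m$, and

$$P\{U'\ge\varepsilon/3\}\le3\beta_m/\varepsilon.$$

Since $2\delta_m\le\varepsilon/3$ eventually, (7) yields (4). Under (3) we have $\beta_m\le m^{-2a^2+o(1)}$, and summability follows with the constant $c$ of (2). ■

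*Proof of Corollary 1:* For every $\eta>0$,

$$\int|\hat f_m-f|\,d\mu=2\int(f-\hat f_m)_+\,d\mu\le2\int\min(f,\eta)\,d\mu+2Q\{|\hat f_m-f|>\eta\}.$$

By Theorem 1 and the Borel–Cantelli lemma, $\Delta_m(\eta)\to0$ almost surely. Since $Q\ll\nu$, the last term also tends to zero. Now let $\eta\to0$. ■

## IV. Strong Asymptotic Optimality of the Risk

We come to the main result.

*Theorem 2:* Let the estimate be weakly consistent and $(\delta_m,\ell_m)$-local at $f_1,\dots,f_M$, and let (2) and (3) hold. Then, for every $\varepsilon>0$,

$$\sum_nP\{R(\psi_n)>R_0+\varepsilon\}<\infty. \tag{8}$$

In particular, $R(\psi_n)\to R_0$ almost surely.

*Corollary 2:* Let $\hat f_{m,\tau}$ depend on a parameter $\tau$ in a finite set $\Lambda_m$ whose size grows at most polynomially in $m$. Let $\delta_m=O(1/\ln m)$ and $\ell_m=\sqrt m\ln m$. Suppose that every nonrandom sequence $\tau_m\in\Lambda_m$ gives an estimate that is weakly consistent and $(\delta_m,\ell_m)$-local at $f_1,\dots,f_M$. Then (8) holds when the parameter for class $i$ is selected from $\Lambda_{N_i}$ by any measurable function of the whole learning sequence, for example by cross-validation.

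*Remark 1:* The standard route to strong consistency is the bounded difference inequality [8, Ch. 9]. To give summable bounds for every $\varepsilon$, it needs one observation to change the integrated error by roughly $o((m\ln m)^{-1/2})$. In Theorem 2, one observation may change the estimate arbitrarily on a set of measure of order $1/\ln m$.

To examine sharpness we use the following *test problem*:

$$\mu=\nu=\text{Lebesgue measure on }[0,1),\qquad f_1=f_2=1,\qquad p_1=1/3,\qquad p_2=2/3.$$

Here $R_0=1/3$, and the largest possible risk is $2/3$.

*Theorem 3:* Suppose that either

(a) $\delta_m\in(0,1]$ is any sequence violating (2), and $\ell_m=m^{2/3}$; or

(b) $\delta_m>0$ is arbitrary, and $\ell_m=a\sqrt{m\ln m}$ with $0<a<1/\sqrt2$.

Then some estimate is weakly consistent and $(\delta_m,\ell_m)$-local at every density on $[0,1)$, and yet in the test problem $R(\psi_n)=2/3$ infinitely often, almost surely.

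*Remark 2:* Thus (2) is the exact condition on $\delta_m\in(0,1]$, and $1/\sqrt2$ is the critical constant in (3). The case $a=1/\sqrt2$ is not decided here. Sharpness refers to the class of all local estimates; an individual estimate may satisfy (8) without being local.

*Proof of Theorem 2:* Take $\eta$ from Lemma 1, and let $q_{im}=P\{\Delta_m(\eta)>\eta\}$ under $f_i$. Since $N_i(n)$ is independent of the sequence of observations of class $i$,

$$P\{R(\psi_n)>R_0+\varepsilon\}\le\sum_iP\{|N_i/n-p_i|>\eta\}+\sum_i\sum_{m\ge0}P\{N_i(n)=m\}\,q_{im}.$$

The first sum is at most $2Me^{-2n\eta^2}$ by Hoeffding's inequality. The time that $N_i(n)$ spends at $m$ has mean at most $1/p_i$. Hence the double sum, summed over $n$, is at most $\sum_ip_i^{-1}\sum_mq_{im}$. This is finite by Theorem 1. ■

*Proof of Corollary 2:* Fix $i$ and $\eta$, and let $\tau_m$ maximize $P\{\Delta_{m,\tau}(\eta)>\eta\}$ under $f_i$. Apply (4) to this nonrandom sequence. As $c$ is arbitrary, the maximal probability decays faster than every power of $m$. By the union bound, $P\{\max_\tau\Delta_{m,\tau}(\eta)>\eta\}$ is summable. Use it in place of $q_{im}$ above. ■

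*Proof of Theorem 3:* Let $h_m$ be the histogram on $[0,1)$ with $\lceil m^{1/4}\rceil$ equal cells. It is weakly consistent at every density [7, Ch. 3], and replacing one observation changes it by at most $2m^{-3/4}$.

We modify $h_m$ by sometimes *erasing* it, that is, setting it to zero. It suffices to preserve consistency and locality while ensuring that, under the uniform density, the estimate almost surely vanishes identically for infinitely many $m$. Indeed, $N_2(n)$ visits every positive integer, and $\psi_n\equiv1$ whenever $f_{2n}\equiv0$.

*A. Case (a):* Let $I=\{m\ge3:\delta_m\ge1/\ln m\}$. For $c>1$, the series (2) converges over the complement of $I$. It therefore diverges over $I$ for every $c$. Hence there are positive integers $d_m\to\infty$ with

$$\sum_{m\in I}2^{-2d_m/\delta_m}=\infty. \tag{9}$$

For $m\notin I$, keep $h_m$ and take $B_m$ empty. For $m\in I$, divide $[0,1)$ into $J_m=2^{j_m}$ equal intervals, where $1/\delta_m\le J_m\le2/\delta_m$. Let $B_m(x)$ be the interval containing $x$, so that (1) holds.

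Choose a block of $d_m$ binary digit positions lying beyond position $j_m$ and beyond all earlier blocks. Let $\Gamma_m$ be the set of numbers whose digits in this block are all zero. Erase the histogram on an interval if the first observation falling in that interval belongs to $\Gamma_m$. Erasure at $x$ depends only on the observations in $B_m(x)$, so $\omega_m\le2m^{-1/12}$.

Let $dQ=f\,d\mu$ for an arbitrary density $f$. For $Q$-almost every $x$, the probability of erasure at $x$ is at most $Q(\Gamma_m\mid B_m(x))$. The $Q$-integral of this bound is $Q(\Gamma_m)$, which tends to zero because $\mu(\Gamma_m)=2^{-d_m}$. On $\{f>0\}$ we have $\nu\ll Q$, and on $\{f=0\}$ erasure causes no error. So the estimate is weakly consistent at $f$.

Now let $f=1$, and let $C_m$ be the event that every occupied interval is erased. It is determined by the digits of the observations up to the end of the $m$th block. Given all digits before that block, its probability is at least $2^{-d_mJ_m}$. By (9) and Lévy's conditional Borel–Cantelli lemma, $C_m$ occurs infinitely often. Since $J_m\le2\ln m$, the probabilities that some interval is empty are summable. Thus the estimate vanishes identically infinitely often.

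*B. Case (b):* Choose $a'$ with $a<a'<1/\sqrt2$. Let $\xi_m(y)$ be the $m$th binary digit of the fractional part of $y$, and put

$$S_m=\sum_{i=1}^m(-1)^i\big(\xi_m(Y_i)-\tfrac12\big).$$

Erase the histogram everywhere if $S_m>a'\sqrt{m\ln m}$, and take $B_m$ empty.

Under any density, $|ES_m|\le1/2$ and $\operatorname{Var}S_m\le m/4$. One replacement changes $S_m$ by at most one. So, with probability tending to one, neither the sample nor any modification of it in at most $\ell_m$ places causes erasure. Consistency and locality follow.

Under the uniform density the $S_m$ are independent, and $2S_m$ is a sum of $m$ independent fair signs. By the moderate deviation estimate for the binomial law, the probability of erasure is $m^{-2a'^2+o(1)}$. The sum of these probabilities diverges, so erasure occurs infinitely often. ■

## V. Symmetric Estimates Without Locality

Without locality the risk may be large infinitely often. For symmetric estimates we now find how long it can stay large.

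Consider windows $n_j\le n<n_j'$ with integer endpoints, where $n_j\to\infty$ and $\rho_j=n_j'/n_j\ge2$. On the logarithmic scale, the proportion of bad sample sizes in the $j$th window is

$$\Pi_j(\varepsilon)=\frac1{\ln\rho_j}\sum_{n_j\le n<n_j'}\ln(1+1/n)\,1\{R(\psi_n)>R_0+\varepsilon\}.$$

With $\inf\emptyset=\infty$, put

$$\sigma=\min\Big(1,\ \inf\Big\{t>0:\sum_j\rho_j^{-t}<\infty\Big\}\Big).$$

*Theorem 4:* If the estimate is symmetric and weakly consistent at $f_1,\dots,f_M$, then, for every $\varepsilon>0$,

$$\limsup_j\Pi_j(\varepsilon)\le\sigma\quad\text{almost surely}. \tag{10}$$

If $n_j'\le n_{j+1}$ for all $j$, then some symmetric estimate, weakly consistent at every density on $[0,1)$, gives equality in (10) in the test problem for all $\varepsilon<1/3$.

*Corollary 3:* Let the estimate be symmetric and weakly consistent at $f_1,\dots,f_M$. Almost surely, $\{n:R(\psi_n)>R_0+\varepsilon\}$ has logarithmic density zero for every $\varepsilon>0$. Moreover, for every $\gamma>1$,

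$$\min_{n\le l\le n(\ln n)^\gamma}R(\psi_l)\to R_0\quad\text{almost surely}. \tag{11}$$

For $\gamma=1$, (11) can fail.

*Remark 3:* Passing from weak to almost sure statements by logarithmic averaging is the idea of almost sure limit theory; see Berkes and Dehling [14], Berkes and Csáki [15], and Hörmann [16]. What is added here is the exact constant $\sigma$, under symmetry alone.

*Lemma 3:* Let $Z_1,Z_2,\dots$ be i.i.d., and let $e_n$ be a symmetric measurable $\{0,1\}$-valued function of $Z_1,\dots,Z_n$. For $1/2\le s<1$ and positive integers $u<v$,

$$E\prod_{u\le n<v}(1+1/n)^{se_n}\le\exp\Big(\sum_{u\le n<v}\frac{(Ee_n)^{1-s}}n\Big).$$

*Proof:* Put $q=1/s\in(1,2]$. We use the inequality of Latała and Oleszkiewicz [17]: for a bounded nonnegative function $W$ of independent variables,

$$EW^q-(EW)^q\le\sum_i\big(EW^q-E(E_iW)^q\big),$$

where $E_i$ integrates out the $i$th variable.

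Set $W_v=1$, and define backward

$$V_n=E(W_{n+1}\mid Z_1,\dots,Z_n),\qquad W_n=(1+1/n)^{se_n}V_n.$$

Each $W_n$ is symmetric in $Z_1,\dots,Z_n$, and the expectation to be bounded is $EW_u$. For $W=W_{n+1}$, the $n+1$ terms in the cited inequality all equal $EW_{n+1}^q-EV_n^q$. Rearranging gives

$$EV_n^q+\frac{EV_n^q-(EV_n)^q}{n}\le EW_{n+1}^q. \tag{12}$$

Write $\alpha=(Ee_n)^{1-s}$. By Hölder's inequality,

$$EV_n\le\|V_n(1-e_n)\|_q+\alpha\|V_n\|_q.$$

Divide by $\|V_n\|_q$ and use the fact that $t^q$ is $q$-Lipschitz on $[0,1]$. This gives

$$E(V_n^qe_n)\le EV_n^q-(EV_n)^q+q\alpha\,EV_n^q. \tag{13}$$

Now $W_n^q=(1+e_n/n)V_n^q$ and $EV_n^q\le EW_{n+1}^q$. Hence (12) and (13) imply $EW_n^q\le(1+q\alpha/n)EW_{n+1}^q$, so that

$$\|W_n\|_q\le e^{\alpha/n}\|W_{n+1}\|_q.$$

Iterate this and use $EW_u\le\|W_u\|_q$. ■

*Proof of Theorem 4:*

*A. Upper bound:* Since $\Pi_j\le1$, assume $\sigma<1$. The indicator $e_n$ of $R(\psi_n)>R_0+\varepsilon$ is symmetric in the pairs $(\theta_i,X_i)$, and $Ee_n\to0$ by Lemma 1. Take $t>\sigma$, and choose $s\in[1/2,1)$ with $st>\sigma$. Lemma 3, Markov's inequality, and $1/n\le2\ln(1+1/n)$ give

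$$P\{\Pi_j(\varepsilon)>t\}\le\rho_j^{-st+2\kappa_j},\qquad\kappa_j=\sup_{n\ge n_j}(Ee_n)^{1-s}\to0.$$

These bounds are summable, and (10) follows.

*B. Equality:* Assume $\sigma>0$, the other case being trivial. Choose $t_j\in[0,1]$ and $\alpha_j\in(0,1)$ so that

$$t_j\to\sigma,\qquad\alpha_j\to0,\qquad\sum_j\alpha_j\rho_j^{-t_j}=\infty.$$

To do so, keep $t_j<\sigma$ and $\alpha_j$ constant on successive stretches of indices, each long enough to contribute at least one to the sum. If $\sum_j1/\rho_j=\infty$, we may take $t_j=1$ throughout.

Using disjoint blocks of binary digits, choose sets $\Gamma_j$ with

$$\alpha_j/(2n_j')\le\mu(\Gamma_j)\le\alpha_j/n_j'.$$

Erase the histogram $h_m$ everywhere when both of the following hold:

(i) The empirical distribution function is uniformly within $m^{-1/4}$ of the uniform one.

(ii) For some $j$ with $n_j/2\le m\le n_j'$, one of the observations lies in $\Gamma_j$.

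This estimate is symmetric. Under a nonuniform density, the probability of (i) tends to zero. Under the uniform density, the probability of (ii) tends to zero, because at most three indices $j$ qualify and each contributes at most $\alpha_j$. So the estimate is weakly consistent at every density.

In the test problem, put $u_j=n_j'\rho_j^{-t_j}\ge n_j$. Let $C_j$ be the event that one of the first $\lceil u_j/2\rceil$ observations of class 2 lies in $\Gamma_j$. These events depend on disjoint blocks of digits, so they are independent, and

$$P(C_j)\ge1-\exp(-\alpha_j\rho_j^{-t_j}/4).$$

Hence infinitely many of them occur.

Almost surely, $N_2(n)\ge n/2$ for all large $n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (i) holds for all large $m$. Therefore, if $j$ is large and $C_j$ occurs, then $R(\psi_n)=2/3$ throughout $u_j\le n<n_j'$. For these $j$,

$$\Pi_j(\varepsilon)\ge\frac{\ln(n_j'/\lceil u_j\rceil)}{\ln\rho_j}=t_j-o(1).\qquad ■$$

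*Proof of Corollary 3:* For $n_j=2^{j^2}$ and $n_j'=n_{j+1}$, we have $\sigma=0$. Since $\ln n_{j+1}/\ln n_j\to1$, the first assertion follows from (10).

Next take $1<\gamma'<\gamma$, $n_j=2^j$, and $n_j'=2^j\lceil j^{\gamma'}\rceil$ for $j\ge2$. Then $\sigma=1/\gamma'<1$, so every late window contains a sample size with risk at most $R_0+\varepsilon$. For large $j$ and $2^{j-1}<n\le2^j$, the $j$th window lies in $[n,n(\ln n)^\gamma]$. This proves (11).

Finally, let $n_1=3$ and $n_j'=n_{j+1}=n_j(\lceil\ln n_j\rceil+1)$. Then $\ln n_j=O(j\ln j)$, so $\sum_j1/\rho_j=\infty$. With $t_j=1$, the construction above gives risk $2/3$ on the whole of $[n_j,n_j\ln n_j]$ for infinitely many $j$. ■

## VI. Conclusion

Locality can often be verified without any probability. Let $\mu$ be Lebesgue measure, let $\nu$ be Gaussian, and let $B_m(x)$ be the closed ball of radius $r_m=(\ln m)^{-1/k}$ about $x$. Then $\delta_m=O(1/\ln m)$. With $\ell_m=\sqrt m\ln m$, the following estimates are local at every density.

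1. *Any estimate whose value at $x$ is computed from $x$, $m$, and the observations in $B_m(x)$.* Here $\omega_m=0$. The computation may involve local likelihood, thresholding, or local bandwidth selection.

2. *The Loftsgaarden–Quesenberry estimate [18] with $K_m=o(m/\ln m)$ neighbors.* If the $K_m$th neighbor of $x$ lies in $B_m(x)$, replacements have no effect. Otherwise the estimate is $O(K_m\ln m/m)$ both before and after them.

3. *The variable kernel estimate of Breiman, Meisel, and Purcell [19], with a bounded kernel supported in the unit ball.* Each observation uses as bandwidth the distance to its $K_m$th neighbor, where $K_m=o(m/\ln m)$, and terms of bandwidth zero are omitted. The contribution at $x$ of terms with bandwidth at most $r_m/2$ is determined by the observations in $B_m(x)$. By Stone's cone covering argument [8, Ch. 5], only $O(K_m)$ terms are nonzero at $x$. The remaining terms therefore total $O(K_m\ln m/m)$. Weak consistency of estimates of this kind is studied in [20].

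4. *Any average $m^{-1}\sum_iL_{mi}(x,Y_i)$ with $\sup_{i,\,|x-y|>r_m}|L_{mi}(x,y)|=o(\sqrt m/\ln m)$.* An example is the Hilbert kernel estimate [21]. It is weakly but not strongly pointwise consistent, and its integral is infinite, so the strong results of [1] and [2] do not apply to it.

For each of these estimates, a proof of weak consistency at the class densities is also, by Theorem 2, a proof that the risk converges to the Bayes risk almost surely.
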